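# The price of black-box bias correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A moment polynomial of order $m$ with a bounded kernel can be estimated from $O(m)$ samples if the kernel is known. Resampling methods need only values of the functional, but the iterated bootstrap contracts uniformly only when the sample size is of order $m^2$. This work determines, up to constant factors, the sample size that the best black-box method needs. With polynomially many evaluations, it is $m^{4/3}/(\log m)^{2/3}$. We obtain the full tradeoff between the sample size, the number of evaluations, and their precision. The lower bounds hold for all adaptive randomized estimators. The matching upper bounds evaluate the functional only at positive reweightings of the data. For functionals with geometrically decaying moment expansions, $O(N)$ evaluations on $N$ samples give exponentially small bias and mean squared error $O(1/N)$, in any dimension.

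## 1. Introduction and overview

### 1.1. Background: Bias correction from function values

**Moment polynomials.** Every moment polynomial of order $m$ has the form
$$F_h(P)=\int h\,dP^{\otimes m}$$
for a symmetric kernel $h$. Given $N\ge m$ samples, the U-statistic of $h$ is unbiased. If $|h|\le1$, its variance is at most $m/N$ [10]. Combined with polynomial approximation, this is the basis of many estimators of more general functionals [3, 23].

**Black-box access.** The U-statistic requires the kernel, which may be unknown or too large to write down. The bootstrap and its iterates [6, 9] require only a routine that evaluates the functional at a given distribution.

**The threshold $m^2$.** Schäfer [19] showed that the iterated bootstrap is an iterative solver for Möbius inversion on the partition lattice, and that it contracts uniformly precisely when $N\gtrsim m^2$. His nonstationary variant is unbiased for all $N\ge m$, but he cautions that its variance is often too large for it to be useful. For the trace of the inverse of a mean, he bounds the bias by $e^{-c\sqrt N}$, while an estimator that uses the formula for the functional attains $e^{-cN}$. He asks whether black-box access is responsible for this gap. The underlying question is how much data one loses by knowing a functional only through its values.

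### 1.2. This work: The sample complexity of black-box estimation

**The tradeoff.** Suppose that an estimator may evaluate $F_h$, with $|h|\le1$, at $Q\ge Cm^2$ distributions of its choice, up to a small error $\delta$. Theorem 6.1 shows that the number of samples necessary and sufficient for constant accuracy is
$$
N\asymp m+\frac{m^{4/3}}{\bigl(\log Q\,\log(e+m/\log Q)\bigr)^{1/3}}+\frac{m^2}{\log(1/\delta)}. \tag{1.1}
$$
At fixed precision, no method improves on $m^2$. With polynomially many evaluations and digits, the threshold drops to $m^{4/3}/(\log m)^{2/3}$. Matching the sample size of the U-statistic takes exponentially many evaluations.

**The exponent $4/3$.** Among $m$ draws from the data, a given point is repeated with probability about $(m/N)^2$. In the plug-in estimator, these $N$ contributions add up to $m^2/N$. Complex random weights center them, so that only their total variance $m^4/N^3$ remains. Section 3 reaches such weights by extrapolating from positive weights that share their random numbers. Section 4 gains the logarithm in (1.1) by cancelling part of the remaining noise exactly.

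**Lower bounds.** On any $Q$ points, a product of distinct variables agrees with a combination of monomials in which all but $O(\log Q)$ variables are squared. Section 5 uses this to hide the value of the functional behind random values of the kernel on tuples with repetitions.

**Beyond polynomials.** The estimator of Section 3 adapts to polynomial approximations that the user does not know. In Schäfer's example it attains bias $e^{-cN}$ with variance $O(1/N)$ (Corollary 6.2). Black-box access therefore does not force the square root in the exponent.

## 2. Black-box estimation

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. The data $X=(X_1,\dots,X_N)$ are independent samples from $P$, and $\|\cdot\|_2$ is the $L^2$ norm over all randomness. We write $(N)_m=N(N-1)\cdots(N-m+1)$ and
$$K=m^4/N^3 .$$
For a symmetric measurable kernel $h$ of order $m$, put
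$$\|h\|_P=\max_{1\le i_1,\dots,i_m\le m}\|h(X_{i_1},\dots,X_{i_m})\|_2\le\|h\|_\infty .$$
Its U-statistic $U$ is the average of $h$ over tuples of distinct indices. By [10],
$$\mathbb E U=F_h(P),\qquad \|U-F_h(P)\|_2\le\|h\|_P\sqrt{m/N}. \tag{2.1}$$
For weights $u$ with nonzero sum, let $P_u=\sum_i u_i\delta_{X_i}/\sum_iu_i$. The expression $F_h(P_u)$ makes sense for complex $u$. For positive $u$, we call $P_u$ a *reweighting* of the data.

**The model.** Let $\mathcal F(m,\delta)$ be the class of measurable functionals $F$ of probability measures on $\mathbb R$ such that $\sup|F-F_h|\le\delta$ for some order-$m$ kernel with $|h|\le1$. Thus $\delta$ can represent approximation error or evaluation error.

A *black-box estimator* sees the data, evaluates $F$ at no more than $Q\ge1$ probability measures, and returns a number $\widehat F$. It may be adaptive, randomized, and nonlinear. Its queries need not be supported on the data. It is *accurate* on $\mathcal F(m,\delta)$ if
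$$\|\widehat F-F(P)\|_2\le 1/10\quad\text{for all }P\text{ and all }F\in\mathcal F(m,\delta).$$
Let $N^*(m,Q,\delta)$ be the least $N$ for which such an estimator exists. Our upper bounds use only reweightings and hold on every measurable sample space.

**Quadrature and extrapolation.** A *quadrature rule* is a finite linear combination of point evaluations. Its *weight* is the sum of the absolute values of its coefficients.

**Lemma 2.1.** *Let $k\ge1$, and let $x_0<\dots<x_k$ be real nodes with gaps at least $d/k$ and Lagrange basis $L_0,\dots,L_k$. If $x\in\mathbb C$ satisfies $|x-x_j|\le r$ for all $j$, then*
$$\sum_j|L_j(x)|\le(2er/d)^k.$$
*If $f$ is analytic on $\{|z|\le R\}$, where $R\ge2|x|$ and $R\ge2r+\max_j|x_j|$, then*
$$\Bigl|f(x)-\sum_jL_j(x)f(x_j)\Bigr|\le \frac{2^{-k}}{2\pi}\int_0^{2\pi}|f(Re^{\mathrm i\theta})|\,d\theta .$$

*Proof.* For the first claim, sum the bounds $|L_j(x)|\le(rk/d)^k/(j!(k-j)!)$. For the second, Hermite's formula gives the error as
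$$\frac1{2\pi \mathrm i}\oint_{|z|=R}\frac{f(z)}{z-x}\prod_{j=0}^k\frac{x-x_j}{z-x_j}\,dz .$$
Each factor of the product has modulus at most $1/2$, and $|z-x|\ge R/2$. ∎

**Symmetrization.** We also use the following fact from [17]. The average of a polynomial of degree at most $t$ over the points of $\{0,1\}^J$ with exactly $l$ ones is a polynomial of degree at most $t$ in $l$. Indeed, a product of $j$ distinct variables has average $(l)_j/(J)_j$.

## 3. Resampling with complex weights

**Poissonization.** In Sections 3 and 4, $p$ is a parameter with $10m/N\le p\le p_0$, where $p_0$ is a sufficiently small absolute constant. For $\alpha\in\mathbb N_0^N$ with $|\alpha|\ge m$, let $H(\alpha)$ be the U-statistic of $h$ on the dataset containing $\alpha_i$ copies of $X_i$. Set $H(\alpha)=0$ for $|\alpha|<m$. By Minkowski's inequality, $\|H(\alpha)\|_2\le\|h\|_P$.

Let $\psi_j(x)=e^{-x}x^j/j!$ and $\gamma=\sum_{j\ge m}\psi_j$. Then
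$$
G(u):=\sum_\alpha H(\alpha)\prod_{i=1}^N\psi_{\alpha_i}(pu_i)=\gamma\Bigl(p\sum_iu_i\Bigr)F_h(P_u). \tag{3.1}
$$
For positive $u$, this holds because independent Poisson counts, given their total, are the counts of a sample from $P_u$. It extends analytically to complex $u$ with nonzero sum.

We separate the affine parts of the $\psi_j$ by writing
$$\psi_0(x)=1-x+\rho_0(x),\qquad\psi_1(x)=x+\rho_1(x),\qquad\psi_j=\rho_j\quad(j\ge2).$$
Every $\rho_j$ vanishes to second order at zero. Let $\rho_j^+$ and $\rho_j^-$ be its even and odd parts. For $|x|\le1/2$,
$$
|\rho_j(x)|+|\rho_j^+(x)|\le C2^{-j}|x|^2,\qquad|\rho_j^-(x)|\le C2^{-j}|x|^3. \tag{3.2}
$$

**Centering the repetitions.** The next lemma shows that remainders of size $\varepsilon$ cost $N\varepsilon$ in the exponent in general, but only $N\varepsilon^2$ if they are centered. Its proof tensorizes a one-variable inequality, as in the theory of hypercontractivity [2].

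**Lemma 3.1.** *Let $A(\alpha)$ be functions of the data, bounded in $\alpha$ for fixed data, with $\|A(\alpha)\|_2\le1$. Let $u,r_0,r_1,\dots$ be complex random variables with $\mathbb Eu=1$, $|u|\le M$, and $|r_j|\le\varepsilon2^{-j}$, where $\varepsilon\le1$. Suppose that $1\le\lambda\le1/(4pM^2)$. Put*
$$\Psi_0=1-pu+r_0,\qquad\Psi_1=pu+r_1,\qquad\Psi_j=r_j\quad(j\ge2).$$
*For independent copies $\Psi^{(i)}$, independent of the data, let $Y=\sum_\alpha A(\alpha)\prod_i\Psi^{(i)}_{\alpha_i}$.*

*(a) We have $\|Y\|_2^2\le e^{9N\varepsilon}$.*

*(b) If $\mathbb Er_j=0$ for all $j$, then $\mathbb E[Y\mid X]$ is the mean of $A(\alpha)$ over independent Bernoulli$(p)$ entries $\alpha_i$, and*
$$\mathbb E\bigl|\mathbb E[Y\mid X]\bigr|^2+\lambda\,\mathbb E\operatorname{Var}(Y\mid X)\le e^{8\lambda N\varepsilon^2}.$$

*Proof.* For a finite sequence $f$, write $Tf=\sum_jf_j\Psi_j=T_1f+T_2f$, where $T_1f=f_0+pu(f_1-f_0)$ and $T_2f=\sum_jr_jf_j$. Define
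$$\mu(f)=(1-p)|f_0|^2+p|f_1|^2,\qquad\nu(f)=\sum_j2^{-j-1}|f_j|^2 .$$
Cauchy–Schwarz gives $|T_2f|^2\le4\varepsilon^2\nu(f)$. Since $2\lambda p^2M^2\le p/2\le p(1-p)$,
$$|\mathbb ET_1f|^2+2\lambda\operatorname{Var}(T_1f)\le|\mathbb ET_1f|^2+p(1-p)|f_1-f_0|^2=\mu(f).$$
Using $|a+b|^2\le(1+\varepsilon)|a|^2+(1+1/\varepsilon)|b|^2$ when $\varepsilon>0$, we obtain
$$\mathbb E|Tf|^2\le(1+\varepsilon)\mu(f)+8\varepsilon\nu(f).$$
In case (b), $\mathbb ET_2f=0$, so also
$$|\mathbb ETf|^2+\lambda\operatorname{Var}(Tf)\le\mu(f)+8\lambda\varepsilon^2\nu(f).$$

These are inequalities between positive semidefinite Hermitian forms, so they pass to $N$-th tensor powers. For fixed data, apply the tensor powers to $A$, truncating and using dominated convergence. The left sides become $\mathbb E|Y|^2$ and
$$\sum_{S\subset\{1,\dots,N\}}\lambda^{|S|}\,\mathbb E|Y_S|^2\ge|\mathbb EY|^2+\lambda\operatorname{Var}Y,$$
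where the $Y_S$ are the Hoeffding components of $Y$. The right sides become weighted sums of the $|A(\alpha)|^2$, with total weights $(1+9\varepsilon)^N$ and $(1+8\lambda\varepsilon^2)^N$. Averaging over the data proves both bounds. The formula for the mean follows from $\mathbb E\Psi=(1-p,p,0,\dots)$. ∎

**Complex weights.** Let $\theta$ have density $(1+\cos\theta)/(2\pi)$ on $[0,2\pi]$, and put $\zeta=2e^{\mathrm i\theta}$. Then
$$\mathbb E\zeta=1,\qquad\mathbb E\zeta^j=0\quad(j\ge2). \tag{3.3}$$
Hence $\mathbb E\rho_j(p\zeta)=0$. On average, independent weights of this kind remove every multiindex with a repetition and keep only the finest partition. For $A=H$, the conditional mean in Lemma 3.1(b) is $\kappa U$, where
$$\kappa=\mathbb P(\operatorname{Bin}(N,p)\ge m)\ge1/2.$$

**A path to positive weights.** The black box does not accept complex weights. For a complex number $u$, or entrywise for a vector, define
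$$u[x]=1+x\operatorname{Im}u+x^2(1-\operatorname{Re}u).$$
Then $u[\mathrm i]=u$. If $\mathbb Eu=1$, then $\mathbb Eu[x]=1$ for all complex $x$. If $|u|\le16$, then $u[x]>0$ for real $|x|\le1/32$, and $|u[x]|\le202$ for $|x|\le3$. For i.i.d. weights with mean one and modulus at most 16, Lemma 3.1(a) and (3.2) give
$$\|G(u[x])\|_2\le\|h\|_P\,e^{CNp^2}\qquad(|x|\le3). \tag{3.4}$$

**The extrapolated bootstrap.** Let $x_0,\dots,x_k$ be equispaced in $[-1/32,1/32]$, with $k\ge1$. Draw a vector $\boldsymbol\zeta$ of $N$ independent copies of $\zeta$, conditioned on the event
$$\mathcal E=\Bigl\{\Bigl|\tfrac1N\textstyle\sum_i\zeta_i-1\Bigr|\le\tfrac1{120}\Bigr\}.$$
Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le4e^{-c_0N}$ for an absolute $c_0>0$. Compute
$$\operatorname{Re}\sum_{j=0}^kL_j(\mathrm i)\,F\bigl(P_{\boldsymbol\zeta[x_j]}\bigr).$$
Let $\widehat F_{k,B}$ be the average of $B$ independent repetitions on the same data. It evaluates $F$ at $B(k+1)$ reweightings, and its definition involves neither $h$ nor $m$.

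**Theorem 3.2.** *Let $1\le m\le cN$. Suppose that $|F-F_h|\le\delta$ at $P$ and at all reweightings of the data, for some kernel $h$ of order $m$. Put*
$$V=(m/N+K)e^{CK},\qquad\eta=2^{-k}e^{Cm^2/N}+e^{-cN}.$$
*Then*
$$\|\widehat F_{k,B}-U\|_2\le C\|h\|_P\bigl(\sqrt{V/B}+\eta\bigr)+C^k\delta,$$
$$|\mathbb E\widehat F_{k,B}-F(P)|\le C\|h\|_P\,\eta+C^k\delta .$$

*Proof.* By Lemma 2.1, replacing $F$ with $F_h$ changes the estimator by at most $C^k\delta$. We may thus take $F=F_h$ and $\|h\|_P\le1$. Since $N\ge1/c$, we may assume $\mathbb P(\mathcal E)\ge1/2$. Expectations below are unconditioned; conditioning on $\mathcal E$ costs a factor of at most two.

Put $\varphi(x)=F_h(P_{\boldsymbol\zeta[x]})-U$. Let $Y_p(x)$ be the series (3.1) at $\boldsymbol\zeta[x]$, with $H(\alpha)$ replaced by $H(\alpha)-U\mathbf 1_{|\alpha|\ge m}$. On $\mathcal E$ and for $|x|\le3$, the number $s=p\sum_i\zeta_i[x]$ satisfies $|s-pN|\le pN/10$. Thus $\varphi$ is analytic there, $Y_p=\gamma(s)\varphi$, and
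$$|1-\gamma(s)|\le e^{-0.9pN}\sum_{j<m}\frac{(1.1pN)^j}{j!}\le2^me^{-0.35pN}\le e^{-pN/4}\le\tfrac12 .$$
In particular, $|\varphi|\le2|Y_p|$ on $\mathcal E$, for every admissible $p$.

First take $p=10m/N$. The bound (3.4) holds for $Y_p$ up to a factor of two. Lemma 2.1 with $R=3$ gives
$$\Bigl\|\mathbf 1_{\mathcal E}\Bigl(\varphi(\mathrm i)-\sum_jL_j(\mathrm i)\varphi(x_j)\Bigr)\Bigr\|_2\le C2^{-k}e^{Cm^2/N}. \tag{3.5}$$
We have $\mathbb E[Y_p(\mathrm i)\mid X]=0$. Lemma 3.1(b), with $M=2$, $\varepsilon=Cp^2$, and $\lambda=\max\{1,(16p+Np^4)^{-1}\}$, gives
$$\|\mathbf 1_{\mathcal E}\varphi(\mathrm i)\|_2^2\le C\lambda^{-1}e^{C\lambda Np^4}\le CV. \tag{3.6}$$

To bound the conditional mean, we choose $p$ differently. Since $Y_p(\mathrm i)$ is conditionally centered,
$$\mathbb E[\mathbf 1_{\mathcal E}\varphi(\mathrm i)\mid X]=\mathbb E[\mathbf 1_{\mathcal E}(1-\gamma(s))\varphi(\mathrm i)\mid X]-\mathbb E[\mathbf 1_{\mathcal E^c}Y_p(\mathrm i)\mid X].$$
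By Cauchy–Schwarz and Lemma 3.1(b) with $\lambda=1$, its $L^2$ norm is at most
$$Ce^{CNp^4}\bigl(e^{-pN/4}+e^{-c_0N/2}\bigr).$$
For a small enough absolute constant $p$, this is at most $Ce^{-cN}$. That value of $p$ is admissible because $m\le cN$.

Averaging $B$ repetitions divides the conditional variance by $B$ and preserves the conditional mean. Combining this with (3.5), (3.6), and $\sum_jL_j=1$ proves both claims. ∎

For $N\ge\max\{Cm,m^{4/3}\}$, a constant $B$ and $k=O(1+m^2/N)$ therefore give an accurate estimator on $\mathcal F(m,0)$.

## 4. Cancelling the Monte Carlo noise

**Colors.** For $N<m^{4/3}$, Theorem 3.2 needs $e^{CK}$ repetitions. We now reduce the exponent by a factor of $\log(eN/m)$. We multiply the complex weights by numbers $\pm z$. The square of such a number does not depend on its sign, so extrapolation to $z=0$ removes the repetitions. The difficulty is to do this with few sign patterns while keeping the mean weight equal to one.

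As in color coding [1], we assign random colors to the data and let the sign depend only on the color. Color $a$ has an integer size $d_a$ and probability $d_a/W$, where $W=\sum_ad_a$. For a vector $v$ indexed by colors, write $\bar v=\sum_ad_av_a/W$.

**Lemma 4.1.** *Let $1\le n\le t$ be integers. There is a set of at most $Ct$ colors with $nt\le W\le Cnt$, and there are linear functionals $\Lambda_z$ on polynomials in $v$ of degree at most $t$, with the following properties. They depend polynomially on $z\in\mathbb C$, they satisfy $\Lambda_z1=1$, and:*

*(a) For $|z|\le24$ and $j\le t$, the restriction of $\Lambda_z$ to degree at most $j$ is given by a quadrature rule of weight at most $C^j$. Its nodes satisfy $\bar v=1$ and $\|v\|_\infty\le Cn$.*

*(b) If $z=W/\Theta$ for an even integer $0<\Theta\le W/4$, then $\Lambda_z$ is given by a quadrature rule of weight at most $C^{nt}$. Its nodes satisfy $\bar v=1$ and $v_a=\pm z$ for all $a$.*

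*Proof.* Take $g=2^{20}\lceil t/n\rceil$ *coarse* colors of each size $1,\dots,n$, and $J=2^{10}t$ further *fine* colors of size one. The coarse colors have total size $W_0=gn(n+1)/2\ge W/2$. For a vector $s$ of signs on the coarse colors, define its level as $\operatorname{lev}(s)=\sum_ad_as_a$. Since $g$ is even, there is a sign vector $s^0$ of level zero. All levels are even.

*Definition of $\Lambda_z$.* If $Jy/z$ is an even integer in $[-J,J]$, let $\mathcal A_{z,y}$ denote the average over all fine vectors in $\{\pm z\}^J$ with mean $y$. By symmetrization, its value on a monomial of degree $j\le t$ is $z^j$ times a polynomial of degree at most $j$ in $y/z$. This is a homogeneous polynomial of degree $j$ in $(z,y)$. As in Grigoriev's work on the knapsack problem [7], we use these polynomials to define $\mathcal A_{z,y}$ for all parameters. Set
$$\Lambda_z\phi=\mathcal A_{z,W/J}\,\phi(zs^0,\cdot).$$

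*Proof of (a).* Put $y=W/J$, so that $1\le y\le Cn$. If $\phi$ has degree at most $j$, so does $z'\mapsto\mathcal A_{z',y}\phi(zs^0,\cdot)$. This is a true average whenever $z'=yJ/\Theta'$ for an even integer $\Theta'\in[J/2,J]$. For $j\ge1$, choose $j+1$ such points $z'\in[y,2y]$ with gaps at least $y/(4j)$. Extrapolating to $z'=z$ by Lemma 2.1 gives the rule. The case $j=0$ is trivial.

*Small moves.* A *move* flips at most $2^{13}$ coarse signs and raises the level by an amount in $[2,254]$. We claim that every $s$ with $0\le\operatorname{lev}(s)\le W_0/2$ admits $2t$ moves on disjoint sets of colors.

Choose the moves greedily. The colors of either sign have total size at least $gn^2/8$. Previous moves have used at most $2^{14}t\le gn/16$ colors, of total size at most $gn^2/16$. Call a size *available* for a sign if at least $g/32$ unused colors have that size and sign. For either sign, the unused colors of unavailable size have total size at most $gn^2/32$. Hence at least $n/32$ sizes are available for each sign.

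Let $q\ge n/32$ be the largest size available for the positive sign. Let $A\subset\mathbb Z/q\mathbb Z$ consist of the residues of the sizes available for the negative sign. Each residue occurs at most $2n/q$ times in $\{1,\dots,n\}$, so $|A|\ge q/64$.

Kneser's theorem [12] states that the $l$-fold sumset $lA$ of a nonempty subset of a finite abelian group satisfies $|lA|\ge l|A|-(l-1)|\Gamma|$, where $\Gamma$ is the stabilizer of $lA$. With $l=128$, it gives $|\Gamma|\ge q/127$. Since $128A$ contains a coset of $\Gamma$, it contains the residue of an integer $r$ with $1\le r\le\min\{127,q\}$.

Thus 128 available negative sizes, with repetitions allowed, sum to $r+l'q$ for some $0\le l'\le4096$. Flip colors of these sizes, together with $l'$ positive colors of size $q$. Enough unused colors exist because $g/32\ge2^{15}$. The level rises by $2r$, which proves the claim.

*Proof of (b).* For $\phi$ of degree at most $t$, define
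$$\Phi(s)=\mathcal A_{z,\,(W-z\operatorname{lev}(s))/J}\,\phi(zs,\cdot).$$
This is a polynomial of degree at most $t$ in $s$, and $\Phi(s^0)=\Lambda_z\phi$. If $|\Theta-\operatorname{lev}(s)|\le J$, then $\Phi(s)$ is a true average of $\phi$ over nodes of the required form.

Suppose instead that $0\le\operatorname{lev}(s)<\Theta-J$. Take $2t$ disjoint moves at $s$. By symmetrization, the average of $\Phi$ after applying exactly $l$ of them has degree at most $t$ in $l$. Extrapolate from $l=t,\dots,2t$ to $l=0$. By Lemma 2.1, this expresses $\Phi(s)$ by a rule of weight at most $(4e)^t$. The levels of its nodes exceed that of $s$ by at least $2t$ and at most $508t\le J$.

Starting from $s^0$, repeat this step at every node with level below $\Theta-J$. Each branch stops within $W/t\le Cn$ rounds, at a level within $J$ of $\Theta$. The total weight is at most $(4e)^{Cnt}$. ∎

**Extrapolating in the size of the weights.** We now apply these rules to the series (3.1).

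**Theorem 4.2.** *Let $Cm\le N\le m^{4/3}$ and $\delta\le e^{-Cm^2/N}$. There is an accurate estimator on $\mathcal F(m,\delta)$ that evaluates $F$ at no more than*
$$Cm\exp\Bigl(\frac{CK}{\log(eN/m)}\Bigr)$$
*reweightings of the data.*

*Proof.* Put $p=10m/N$, and note that $Np^4\ge K\ge1$. We choose integers $k$, $t$, and $1\le n\le\min\{t,\log(1/p)\}$ below. Give each data point an independent color $a(i)$ from Lemma 4.1 and an independent, unconditioned $\zeta_i$. For $z\in\mathbb C$ and any $v$, let $G(z,v)$ be the series of Lemma 3.1 with $A=H$ and
$$u_i=\zeta_iv_{a(i)},\qquad r_j^{(i)}=\rho_j^+(p\zeta_iz)+v_{a(i)}\,\frac{\rho_j^-(p\zeta_iz)}{z}.$$
It is entire in $z$ and polynomial in $v$. If all $v_a=\pm z$, it equals $G(u)$ from (3.1).

Suppose that $\bar v=1$, $\|v\|_\infty\le1/(4\sqrt p)$, and $|z|\le24$. By (3.2) and (3.3), Lemma 3.1(b) applies with $\lambda=1$ and $\varepsilon=Cp^2|z|^2$. It gives
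$$\mathbb E[G(z,v)\mid X]=\kappa U,\qquad\|G(z,v)\|_2\le e^{CK|z|^4}.$$
Let $G_j(z,v)$ be the part of $G(z,v)$ that is homogeneous of degree $j$ in $v-\mathbf 1$. Cauchy's estimate for $\tau\mapsto G(z,\mathbf 1+\tau(v-\mathbf 1))$ gives, for $|z|\le24$ and every $v$ with $\bar v=1$,
$$\|G_j(z,v)\|_2\le\bigl(8\sqrt p\,\|v-\mathbf 1\|_\infty\bigr)^je^{CK|z|^4}. \tag{4.1}$$
Define the entire function $f(z)=\sum_{j\le t}\Lambda_zG_j(z,\cdot)$. By Lemma 4.1(a), (4.1), and the smallness of $p$,
$$\|f(z)\|_2\le\sum_{j\le t}(Cn\sqrt p)^je^{CK|z|^4}\le2e^{CK|z|^4}\qquad(|z|\le24). \tag{4.2}$$

Provided that $nt\ge Ck$, we can choose nodes $z_0,\dots,z_k\in[4,8]$ of the form in Lemma 4.1(b), with gaps at least $c/k$. Let $\mathcal R_0,\dots,\mathcal R_k$ be the corresponding rules. With the Lagrange basis of these nodes, set
$$Y=\sum_{l=0}^kL_l(0)\,\mathcal R_l\,G(z_l,\cdot).$$
This is a quadrature rule of weight $\Omega\le C^{k+nt}$ whose coefficients sum to one. Thus $\mathbb E[Y\mid X]=\kappa U$. The terms of degree at most $t$ contribute $\sum_lL_l(0)f(z_l)$. Lemma 2.1 with $R=24$, together with (4.1) and (4.2), gives
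$$\|Y\|_2\le2+2^{1-k}e^{CK}+\Omega\,e^{CK}\sum_{j>t}(72\sqrt p)^j .$$

Now choose
$$k=\lceil C_1K\rceil,\qquad n=\lfloor c_1\log(1/p)\rfloor,\qquad t=n+\lceil C_2k/n\rceil .$$
For large $C_1$ and $C_2$, the second term is at most one, the nodes exist, and $\Omega e^{CK}\le C_3^{nt}$ with $C_3$ independent of $c_1$. Take $c_1$ so small that $C_3^n\le p^{-1/4}$. For small $p_0$, we then have $n\ge1$, and the third term is at most $(72p^{1/4})^t\le1$. Hence $\|Y\|_2\le4$.

Every node $v$ is determined by its signs, because $\bar v=1$. After decreasing $c_1$ and $p_0$ if necessary, the number of nodes is at most
$$2^{Ct}\le Cp^{-1}\exp\bigl(CK/\log(1/p)\bigr).$$
Moreover, $n^2\le p^{-2}\le Np^2$, so $\Omega\le e^{C(K+n^2)}\le e^{CNp^2}$.

It remains to obtain the values $G(u)$ from the black box. At every node, the $u_i$ are i.i.d. with mean one and $|u_i|\le16$. Extrapolate
$$x\mapsto\gamma\Bigl(p\sum_iu_i[x]\Bigr)F(P_{u[x]})$$
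to $x=\mathrm i$ from $k'+1$ equispaced points in $[-1/32,1/32]$. Since $0\le\gamma\le1$ on the positive axis, (3.4) and Lemma 2.1 bound the $L^2$ error by $2^{-k'}e^{CNp^2}+C^{k'}\delta$. Take $k'=\lceil C_4Np^2\rceil$ with $C_4$ large. Under the assumption on $\delta$, the resulting error in $Y$ is at most $1/100$.

Average $B$ independent repetitions of the approximation to $\operatorname{Re}Y/\kappa$. By (2.1), the total error is at most $8/\sqrt B+1/50+\sqrt{m/N}+\delta$. This is at most $1/10$ for a constant $B$. The number of evaluations is as claimed, since $k'/p\le Cm$. ∎

## 5. Lower bounds

**A hidden alphabet.** Let $m\ge2$ and $D=10\max\{m,N\}^2$. Draw *letters* $\omega_1,\dots,\omega_D$ independently and uniformly from $[0,1]$, and let $P$ be uniform on them. Then $m$ draws from $P$ are distinct with probability at least $19/20$.

For a probability measure $\nu$, write $w_j=\nu(\{\omega_j\})$. A form $\sum_{|\alpha|=m}f_\alpha w^\alpha$ equals $F_h(\nu)$ for the kernel that takes the value $f_\alpha\alpha!/m!$ on tuples of letters with multiplicities $\alpha$, and zero on all other tuples. It is a moment polynomial of order $m$ in the indicators of the letters. We write $e_j(w)$ for the elementary symmetric polynomials. The kernel of $j!\,e_j$ is the indicator of $j$ distinct letters.

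Our hard functionals are functions of $w$ chosen independently of the letters. For these, *almost surely no query gives mass to an unobserved letter*. To see this, run the estimator with the unobserved coordinates of $w$ set to zero. This run is independent of the positions of the unobserved letters. Each query has countably many atoms, so it almost surely misses these letters. By induction, the true run coincides with this one.

**The need for precision.** The first bound is governed by $(N)_m/N^m$, the smallest eigenvalue of the resampling matrix of [19].

**Proposition 5.1.** *If an estimator is accurate on $\mathcal F(m,\delta)$, with any finite number of evaluations, then $N\ge m$ and*
$$\delta<\frac{(N)_m}{N^m}\le\exp\Bigl(-\frac{m(m-1)}{2N}\Bigr).$$

*Proof.* Suppose that $\delta\ge(N)_m/N^m$, which always holds if $N<m$. Let $F_0=m!\,e_m(w)$. If $w$ has at most $N$ nonzero entries, Maclaurin's inequality gives $0\le F_0\le(N)_m/N^m$. Define $F_\pm$ to be zero for such $w$ and $\pm F_0$ otherwise. Both belong to $\mathcal F(m,\delta)$, and almost surely every query returns zero. But $F_+(P)-F_-(P)\ge19/10$, so no estimator is accurate for both. ∎

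**Imitating distinct indices by repeated ones.** Exact evaluations require a different argument. Write $w_T=\prod_{j\in T}w_j$.

**Lemma 5.2.** *Let $Z\subset\mathbb R^D$ have at most $Q$ points, and put $\ell=\lceil\log_2(Q+1)\rceil$. For every set $T$ of $t$ indices, there is an identity*
$$w_T=\sum_\beta c_\beta w^\beta\quad\text{on }Z,\qquad\sum_\beta|c_\beta|\le2^{t/2},$$
*in which each $\beta\in\{0,1,2\}^T$ has $|\beta|=t$ and fewer than $10\ell$ entries equal to one.*

*Proof.* A Hamming ball of radius $\ell$ in $\{0,1\}^{5\ell}$ has at most $(5e)^\ell$ points. Greedy selection therefore gives $2^\ell$ words at mutual distance at least $\ell$. Append to each word its complement. This yields $2^\ell$ subsets $A_1,A_2,\dots$ of a set of size $10\ell$, all of size $5\ell$, with $|A_i\setminus A_j|\ge\ell$ for $i\ne j$.

Suppose that $\beta\in\{0,1,2\}^T$ has at least $10\ell$ ones, and place these subsets on $10\ell$ of them. Since $2^\ell>Q$, the monomials $w_{A_i}$ are linearly dependent on $Z$. Dividing a dependence by its largest coefficient gives, for some $j$,
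$$w_{A_j}=\sum_{i\ne j}c_iw_{A_i}\quad\text{on }Z,\qquad|c_i|\le1.$$
Multiply by the monomial with exponent $\beta-\mathbf 1_{A_j}$. This expresses $w^\beta$ through the exponents $\beta-\mathbf 1_{A_j}+\mathbf 1_{A_i}$. They lie in $\{0,1,2\}^T$, have the same degree, and have at least $2\ell$ fewer ones.

Start from $\beta=\mathbf 1_T$ and repeat this step while possible. Each branch has at most $t/(2\ell)$ steps, and each step multiplies the sum of absolute coefficients by at most $2^\ell$. ∎

**The need for many evaluations.** We now hide a sign behind Gaussian coefficients on the monomials produced by Lemma 5.2.

**Theorem 5.3.** *Let $N\ge m\ge2$. Every estimator that is accurate on $\mathcal F(m,0)$ with $Q$ evaluations satisfies*
$$\log(Q+1)\ge\frac{c\,m^4}{N^3\log(eN/m)}.$$

*Proof.* Let $t=\lfloor c_1K\rfloor\le m$, with $c_1$ a small constant chosen below. Let $\ell=\lceil\log_2(Q+1)\rceil$, and let $C_1$ be a large constant.

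If $t<C_1\log N$, then $K\le C\log N$. Since $(N/m)^4=N/K$, it follows that $\log(eN/m)\ge c\log N$. Thus $K/\log(eN/m)\le C$, and the claim holds. It also holds if $t<20\ell\log(eN/m)$. We therefore assume
$$t\ge C_1\log N,\qquad t\ge20\ell\log(eN/m), \tag{5.1}$$
and derive a contradiction.

*The random functional.* Consider all $\beta\in\{0,1,2\}^D$ with $|\beta|=t$ and $s=s(\beta)<10\ell$ ones. The number of twos is $r=(t-s)/2\ge t/4$. Let $b$ be a uniform sign and let the $\xi_\beta$ be independent standard Gaussians. Define
$$F=\frac{t!\,(m-t)!}{2}\,e_{m-t}(w)\Bigl(b\,e_t(w)+\sum_\beta\tau_{s(\beta)}\xi_\beta w^\beta\Bigr),\qquad\tau_s^2=400^{-t}\binom mt^2\binom ms^{-1}. \tag{5.2}$$
Its kernel is $(bh_0+h_1)/2$. Here $h_0$ is a symmetrized product of two indicators. It lies in $[0,1]$ and equals one on distinct letters. At a tuple with multiplicities $\alpha$,
$$h_1=\binom mt^{-1}\alpha!\sum_{\beta:\ \alpha-\beta\in\{0,1\}^D}\tau_{s(\beta)}\xi_\beta .$$
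This vanishes on distinct letters, since $r\ge1$.

If the sum is nonempty, all entries of $\alpha$ are at most three, and at most $t$ of them exceed one. Thus $\alpha!\le6^t$, and the sum has at most $2^t\binom ms$ terms with $s$ ones. Its variance is therefore bounded by
$$\operatorname{Var}h_1\le(t+1)(72/400)^t\le e^{-t}.$$
By a union bound and (5.1),
$$\mathbb P(\|h_1\|_\infty>1)\le2D^m\exp(-e^t/2)\le1/100.$$
Outside this event, $F\in\mathcal F(m,0)$ and $bF(P)\ge2/5$. By Chebyshev's inequality, the sign of an accurate estimator equals $b$ with probability at least $\frac{99}{100}\cdot\frac{15}{16}>0.9$.

*A small shift of the noise imitates the signal.* Put $\phi(w)=(\tau_{s(\beta)}w^\beta)_\beta$. We claim that for any $Q$ vectors $w^1,\dots,w^Q$ supported on the observed letters, there is a vector $g$ with
$$e_t(w^q)=\langle g,\phi(w^q)\rangle\quad(1\le q\le Q),\qquad\sum_\beta g_\beta^2\le10^{-2}. \tag{5.3}$$

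Sum the identities of Lemma 5.2 over all sets $T$ of $t$ observed letters. An exponent with $r$ twos and $s$ ones is supported in at most $\binom Nr$ of these sets. Its total coefficient is therefore at most $2^{t/2}\binom Nr$ in absolute value. There are at most $\binom Nr\binom Ns$ such exponents. Let $g_\beta$ be the total coefficient divided by $\tau_{s(\beta)}$.

Using $\binom nj\le e^t(n/t)^j$, $\binom mt\ge(m/t)^t$, and $t=2r+s$, we find
$$\sum_\beta g_\beta^2\le800^t\sum_s\binom Nr^3\binom Ns\binom ms\binom mt^{-2}\le C^t\sum_s\Bigl(\frac{tN^3}{m^4}\Bigr)^r\Bigl(\frac Nm\Bigr)^s .$$
Here $tN^3/m^4\le c_1$ and $r\ge t/4$, while $(N/m)^s\le e^t$ by (5.1). The right side is at most $(Cc_1^{1/4})^t$, with $C$ independent of $c_1$. A small $c_1$ gives (5.3).

*Adaptive queries.* We finish with the standard argument for adaptive information under a Gaussian prior, cf. [22]. Condition on the data, the indices of the observed letters, and the estimator's own randomness. These are independent of $(b,\xi)$. At each query, reveal
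$$b\,e_t(w^q)+\langle\xi,\phi(w^q)\rangle,$$
which determines the value of $F$.

Apply Gram–Schmidt to $\phi(w^1),\phi(w^2),\dots$, obtaining orthogonal vectors $n_1,n_2,\dots$ of length one or zero. Put $\theta_q=\langle g,n_q\rangle$, with $g$ as in (5.3). Since $n_q$ is a combination of $\phi(w^1),\dots,\phi(w^q)$, the number $\theta_q$ depends only on the first $q$ queries. Bessel's inequality gives $\sum_q\theta_q^2\le10^{-2}$ on every run.

The revealed values are equivalent to the sequence $b\theta_q+\langle\xi,n_q\rangle$. Given $b$ and the earlier values, $\langle\xi,n_q\rangle$ is standard Gaussian whenever $n_q\ne0$. By the chain rule, the Kullback–Leibler divergence between the laws for $b=1$ and $b=-1$ is $2\,\mathbb E\sum_q\theta_q^2\le2\cdot10^{-2}$. By Pinsker's inequality, their total variation distance is at most $1/10$. No rule can then recover $b$ with probability above $0.55$, a contradiction. ∎

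## 6. Consequences for black-box estimation

### 6.1. The sample complexity of moment polynomials

**Matching bounds.** The preceding results combine to give (1.1).

**Theorem 6.1.** *For $m\ge2$, $Q\ge Cm^2$, and $0\le\delta\le c$,*
$$N^*(m,Q,\delta)\asymp m+\frac{m^{4/3}}{\bigl(\log Q\,\log(e+m/\log Q)\bigr)^{1/3}}+\frac{m^2}{\log(1/\delta)} .$$
*The implied constants are absolute, and the last term is zero for $\delta=0$. The upper bound is attained by nonadaptive estimators that are linear in $F$ and evaluate it only at reweightings of the data.*

*Proof.* Write $x=N/m$, $y=m/\log Q$, and $x_0=1+(y/\log(e+y))^{1/3}$. The first two terms in the statement sum to $mx_0$. We have
$$\frac{K}{\log(eN/m)}=\frac{y\log Q}{x^3\log(ex)},\qquad x_0^3\log(ex_0)\asymp1+y .$$

Suppose that an accurate estimator exists. Proposition 5.1 gives $x\ge1$ and $N\ge cm^2/\log(1/\delta)$. Theorem 5.3 gives $x^3\log(ex)\ge cy$, and hence $x\ge cx_0$. This proves the lower bound.

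Conversely, let $N$ be a sufficiently large constant multiple of the stated expression. If $N\le m^{4/3}$, Theorem 4.2 applies and uses at most $CmQ^{1/2}\le Q$ evaluations.

If $N>m^{4/3}$, then $K<1$. Apply Theorem 3.2 with a large constant $B$ and $k=\lceil C(1+m^2/N)\rceil$. The term $C^k\delta$ is at most $C\sqrt\delta$, so (2.1) shows that the estimator is accurate. It uses at most $Cm\le Q$ evaluations. ∎

### 6.2. Beyond moment polynomials

**Exponentially small bias at the parametric rate.** Since $\widehat F_{k,B}$ is linear in $F$ and does not depend on $m$, Theorem 3.2 applies to each term of a moment expansion separately.

**Corollary 6.2.** *Let $0<\sigma<1$ and $F=\sum_{m\ge0}F_{h_m}$, where $h_m$ has order $m$ and $|h_m|\le\sigma^m$. For $N\ge C$, there is a $k\le N$, depending only on $N$ and $\sigma$, such that for every $P$,*
$$|\mathbb E\widehat F_{k,1}-F(P)|\le C_\sigma e^{-c_\sigma N},\qquad\|\widehat F_{k,1}-F(P)\|_2^2\le C_\sigma/N .$$

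*Proof.* Let $M=\lfloor c_1N\rfloor$, with $c_1=c_1(\sigma)$ so small that Theorem 3.2 applies for $1\le m\le M$ and $e^{Cm^2/N}\le\sigma^{-m/2}$ in this range. The constant term is reproduced exactly.

Since $m^4/N^3\le m^2/N$, Theorem 3.2 and (2.1) show that the term of order $m\le M$ contributes bias at most $C\sigma^{m/2}(2^{-k}+e^{-cN})$. Its $L^2$ error is at most
$$C\sigma^{m/2}\bigl(m/\sqrt N+2^{-k}+e^{-cN}\bigr).$$
Both bounds are summable in $m$. By Lemma 2.1, the terms of order above $M$ together contribute at most $C^k\sigma^M/(1-\sigma)$. Choose $k=\lceil c_2N\rceil$ with $0<c_2\le1$ and $C^{c_2}\le\sigma^{-c_1/2}$. ∎

**The inverse of a mean.** Let $A$ be a random $d\times d$ matrix with operator norm at most $\sigma<1$, and let
$$F(P)=d^{-1}\operatorname{tr}(I+\mathbb EA)^{-1}.$$
Corollary 6.2 applies with $h_m$ the symmetrization of $(-1)^md^{-1}\operatorname{tr}(A_1\cdots A_m)$. Its constants do not depend on $d$. For this functional, [19] proves a bias bound of order $\sigma^{\sqrt{N/32}}$ for the iterated bootstrap. The corollary shows that a black-box method attains an exponent linear in $N$, with variance $O(1/N)$ including the Monte Carlo error. We do not claim that $c_\sigma$ can be taken to be $\log(1/\sigma)$.

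## 7. Comparison, conclusion, and outlook

**Comparison to the iterated bootstrap and related methods.** Jiao and Han [11], Koltchinskii [13], Schäfer [19], and Liu and Schäfer [16] analyze particular resampling schemes. Zhou, Li, and Zhang [23] and Chang and Kuchibhotla [3] obtain high-order corrections from derivatives of the functional. Theorem 6.1 instead optimizes over all methods that use function values. It also explains why large coefficients are unavoidable. Applied to the functional $F_0$ of Proposition 5.1, any accurate quadrature rule has weight at least $0.85\,e^{m(m-1)/(2N)}$. Theorem 3.2 shows that such weights are compatible with bounded variance when the evaluations share their random numbers.

**Comparison to simulation and extrapolation.** Removing bias by imaginary noise goes back to Stefanski [20], and extrapolating in a noise level is the idea of SIMEX [5]. Gurvits [8] used random weights to extract a multilinear coefficient when estimating the permanent. The estimator of Section 3 builds on these ideas. Our contribution there is the construction and analysis for arbitrary kernels of growing order, with exponent $m^4/N^3$ in the variance.

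**Comparison to multilinear coefficient extraction.** Computing a U-statistic from $F_h$ amounts to summing the multilinear coefficients of a polynomial. Pratt [18] showed that doing so exactly takes as many evaluations as the Waring rank of $e_m$ in $N$ variables. Lee [15] found this rank to be $\sum_{j\le m/2}\binom Nj$ for odd $m$. Pratt also gives multiplicative approximations for nonnegative coefficients at a cost exponential in $m$. The linear dependence in Lemma 5.2 is the rank argument used in this literature [14, 18]. Iterating it along a code, and controlling the size of the coefficients, makes it apply to bounded kernels and to randomized estimation with additive error.

Chen, Liu, and Zhang [4] study the exact computation of U-statistics with known, structured kernels. Steinke and Steinke [21] prove a tradeoff between samples and evaluations for a different black-box problem, in which the constraint is differential privacy.

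**Conclusion and outlook.** Black-box access raises the sample size needed for order-$m$ moment polynomials from $m$ to the quantity in (1.1). The threshold $m^2$ of the iterated bootstrap is optimal at fixed precision, and the exponent $4/3$ is optimal with polynomial resources. These are worst-case statements over bounded kernels, and structured functionals can be much easier. We have not optimized constants, and those of Section 4 are far too large for practical use. The estimator of Section 3 is simple to implement. Choosing its nodes and its order from the data is a natural next problem.
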